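\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bd}{\boldsymbol\delta}

\title{Structural Adaptivity of Strongly Connected Directed Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting links can make a leader-follower network converge faster. Pan, Shao, Mesbahi, Li and Xi studied a rule under which each agent of a strongly connected weighted directed network retains only the neighbors with a smaller entry in a Perron eigenvector. Their main theorem states that, when the leaders share a common input weight, the rule does not decrease the smallest eigenvalue of the perturbed Laplacian, and leaves it unchanged exactly when all agents are leaders. This paper gives a short proof. The reduced Laplacian is triangular, and each of its diagonal entries is bounded below by the corresponding row of the original eigenvalue equation. The only cited result that the proof needs is the Perron--Frobenius theorem, which is already required to define the rule. The same row inequality gives leader-follower reachability and strict improvement in discrete time. For unequal input weights, the eigenvalue inequality persists, but the equality criterion can fail in either direction.
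\end{abstract}

\section{Introduction}

Diffusive coupling is the basic mechanism by which a network of agents reaches agreement \cite{JLM,OM}. When some agents, called leaders, receive an external input, the speed at which the network tracks that input is governed by the smallest eigenvalue $\lambda_1(L_B)$ of a perturbed Laplacian \cite{PS}. It is then natural to ask which links an agent should ignore in order to raise this eigenvalue.

One answer is the \emph{following the slower neighbor} (FSN) rule \cite{Shao19,Shao23}. It turns a network $\G$ into a reduced network $\bar\G$ by comparing the entries of the positive eigenvector of $L_B$ along each edge. Pan, Shao, Mesbahi, Li and Xi \cite{Pan} extended the rule to strongly connected weighted directed networks. We take their performance guarantee \cite[Theorem~2]{Pan} as the main theorem: if the leaders share a common input weight, then
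\[
\lambda_1(L_B(\bar\G))\ge\lambda_1(L_B(\G)),
\]
with equality if and only if every agent is a leader. Its discrete-time counterpart is \cite[Theorem~5]{Pan}.

We know of two earlier arguments. For undirected networks, Shao, Pan, Mesbahi, Xi and Li \cite[Theorem~2]{Shao23} observed that $L_B(\bar\G)$ is triangular, and placed the number $1$ between the two eigenvalues. One side of their comparison uses a reachability theorem and needs the retained edge weights to be at least the input weight $1$. The other uses Weyl's inequality and its equality case, and so needs symmetry. For weighted directed networks, the argument of \cite{Pan} does not use triangularity. It passes to two nonnegative matrices, applies a diagonal similarity, and bounds a spectral radius by row sums. Strictness then takes a lemma on the existence of a special edge and a case analysis, one step of which is incomplete (Remark~\ref{rem:compare}). Discrete time is treated there by a second computation with further cases.

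\emph{Contributions.} We keep the triangular form of \cite{Shao23}, but do not look for a number separating the two eigenvalues. Instead, we compare the $i$th diagonal entry of $L_B(\bar\G)$, term by term, with the $i$th row of the eigenvalue equation of $L_B(\G)$. This works for all weights, and the equality case can be read from the same row. The complete proof of the main theorem consists of Lemmas~\ref{lem:perron} and~\ref{lem:row} and the few lines after Theorem~\ref{thm:main}. It uses no reachability theorem, no spectral radius bound and no eigenvalue perturbation inequality. The discrete-time theorem and the reachability and spanning tree theorems of \cite{Pan} follow from the same comparison.

The ingredients are familiar. Rows of the eigenvalue equation are used in \cite{Shao23,Pan} to prove reachability, and the sign of the terms belonging to deleted edges is used in \cite{Pan}. The spectrum of an acyclic network is well known; see \cite[Theorem~2.6]{CLS}, whose proof also compares a diagonal entry of a matrix with the smallest eigenvalue of that same matrix through one row. What we add is the direct comparison between the diagonal of the \emph{reduced} matrix and the eigenvalue of the \emph{original} one.

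For completeness, we also derive the relative tempo formulas of \cite{Pan} by the standard dominant-mode argument. Here we must exclude a hyperplane of initial states, a restriction that is not stated in \cite{Pan} and cannot be omitted. The main theorem does not depend on these formulas.

Notation is fixed in \S\ref{sec:prelim}, and \S\ref{sec:example} shows the idea on three agents. Continuous and discrete time are treated in \S\ref{sec:ct} and \S\ref{sec:dt}, spanning trees in \S\ref{sec:tree}, and \S\ref{sec:end} concludes. Theorems~1--7 carry the same numbers as their counterparts in \cite{Pan}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The entries of a vector $\bv$ are written $v_i$, and $\bv>0$ means that all of them are positive. The subvector indexed by a set $\mathcal S$ is $\bv_{\mathcal S}$, the all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. The eigenvalues $\lambda_1(A),\dots,\lambda_n(A)$ of a matrix $A$ are listed by nondecreasing real part, and $\rho(A)$ is its spectral radius.

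We use the Perron--Frobenius theorem in the following form \cite[Theorem~8.4.4]{HJ}: \emph{if $A$ is an irreducible nonnegative matrix of order $n\ge2$, then $\rho(A)>0$ is an algebraically simple eigenvalue of $A$, with positive right and left eigenvectors.} Every positive right eigenvector belongs to $\rho(A)$, since it is not orthogonal to the positive left one.

\subsection{Graph Theory}

A network $\G$ on $\V=\{1,\dots,n\}$ is given by a nonnegative weight matrix $W=(w_{ij})$. The neighbors of $i$ form the set $\N_i=\{j:w_{ij}>0\}$, and influence flows from each $j\in\N_i$ to $i$. Agent $i$ is reachable from $j$ if one can get from $i$ to $j$ by repeatedly passing to a neighbor. The network is strongly connected if this holds for all pairs, that is, if $W$ is irreducible. Put $d_i=\sum_jw_{ij}$ and $D=\operatorname{diag}\{d_i\}$.

\subsection{Leader-follower Networks}

A constant input $u\in\mathbb R$ acts on agent $i$ with \emph{input weight} $\delta_i\ge0$. The agent is a leader if $\delta_i>0$ and a follower otherwise. The perturbed Laplacian is
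\[
L_B=L_B(\G)=D-W+\operatorname{diag}\{\delta_i\},\qquad\text{so that}\qquad L_B\one=\bd .
\]
Deleting edges changes $W$ and $D$, but not $\bd$.

\section{A Motivational Example}\label{sec:example}

Take the directed $3$-cycle with $w_{12}=1$, $w_{23}=w_{31}=4$ and $\bd=(5,0,0)^\top$. The vector $\bv=(1,4,2)^\top$ satisfies $L_B\bv=2\bv$. After division by $v_i$, the three rows of this equation read
\[
2=5+1\cdot\left(1-\tfrac41\right),\qquad 2=4\cdot\left(1-\tfrac24\right),\qquad 2=4\cdot\left(1-\tfrac12\right).
\]
The FSN rule deletes the edge whose bracket is negative, which leaves an acyclic network with eigenvalues $5,4,4$. These are the three right-hand sides with the negative bracket raised to $0$ and the positive brackets raised to $1$. Each of them must therefore exceed $2$. The general proof is this same observation.

The following assumption is in force throughout. It is the setting of \cite{Pan}, apart from the trivial case of a single agent.

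\medskip\noindent\textbf{Assumption 1.} The network $\G$ is strongly connected, has $n\ge2$ agents, and has at least one leader.

\section{Continuous-time Leader-follower Networks}\label{sec:ct}

The continuous-time dynamics are
\begin{equation}\label{eq:ct}
\dot\bx=-L_B\bx+u\bd=-L_B(\bx-u\one).
\end{equation}
We begin with the standard description of the slowest mode.

\begin{lem}\label{lem:perron}
The eigenvalue $\lambda=\lambda_1(L_B)$ is real and simple, and all other eigenvalues have larger real part. It has a right eigenvector $\bv>0$ and a left eigenvector $\bz>0$. With the normalization $\bz^\top\one=1$,
\begin{equation}\label{eq:mean}
\lambda=\sum_iz_i\delta_i>0 .
\end{equation}
\end{lem}
\begin{proof}
For large $\beta$, the matrix $\beta I-L_B$ is nonnegative and irreducible, and the Perron--Frobenius theorem gives the first two assertions. Then $\lambda=\bz^\top L_B\one=\bz^\top\bd$.
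\end{proof}

\begin{defn}[FSN network \cite{Shao23,Pan}]\label{def:fsn}
Given $\bv>0$, agent $i$ \emph{retains} a neighbor $j$ if $v_j<v_i$. The total weight that $i$ retains, input included, is
\[
\mu_i=\delta_i+\sum_{j:\,v_j<v_i}w_{ij}.
\]
The reduced network $\bar\G$ has weights $\bar w_{ij}=w_{ij}$ if $v_j<v_i$, and $\bar w_{ij}=0$ otherwise. When $\bv$ is the eigenvector of Lemma~\ref{lem:perron}, $\bar\G$ is the FSN network of \eqref{eq:ct}.
\end{defn}

\begin{lem}[Row inequality]\label{lem:row}
For every $\bv>0$ and every agent $i$,
\begin{equation}\label{eq:row}
\frac{[L_B\bv]_i}{v_i}=\delta_i+\sum_{j\in\N_i}w_{ij}\Bigl(1-\frac{v_j}{v_i}\Bigr)\le\mu_i ,
\end{equation}
with equality if and only if $v_j=v_i$ for all $j\in\N_i$.
\end{lem}
\begin{proof}
The identity is the definition of $L_B$. The bracket is less than $1$ if $v_j<v_i$, zero if $v_j=v_i$, and negative if $v_j>v_i$. The coefficient of $w_{ij}$ in $\mu_i$ is $1$, $0$ and $0$, respectively.
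\end{proof}

In the rest of this section, $\bv$ is the eigenvector of Lemma~\ref{lem:perron}, so the left side of \eqref{eq:row} is $\lambda$ for every $i$.

\subsection{Reachability Analysis}

\begin{thm}[Reachability]\label{thm:reach}
In the FSN network of \eqref{eq:ct}, every agent is reachable from a leader.
\end{thm}
\begin{proof}
Since $\mu_i\ge\lambda>0$, every follower retains a neighbor. Start at any agent and pass to a retained neighbor for as long as possible. The entry of $\bv$ decreases at each step, so the walk stops, and it can stop only at a leader.
\end{proof}

\subsection{Convergence Rate Analysis}

We now prove the main theorem. Theorem~\ref{thm:reach} is not needed for it.

\begin{thm}[Convergence rate]\label{thm:main}
Under Assumption 1, the FSN network $\bar\G$ of \eqref{eq:ct} satisfies
\begin{equation}\label{eq:main}
\lambda_1(L_B(\bar\G))\ge\lambda_1(L_B(\G)).
\end{equation}
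If the leaders share a common input weight $\delta_*$, then equality holds if and only if every agent is a leader.
\end{thm}
\begin{proof}
List the agents by nondecreasing $v_i$. Then $L_B(\bar\G)$ is lower triangular, so its eigenvalues are its diagonal entries $\mu_i$. Each is at least $\lambda$ by Lemma~\ref{lem:row}, which proves \eqref{eq:main}.

Now let the leaders share the weight $\delta_*$. If there is a follower, then \eqref{eq:mean} gives $0<\lambda<\delta_*$, so $\lambda\ne\delta_i$ for all $i$. Equality in \eqref{eq:row} would make every bracket vanish and give $\lambda=\delta_i$. Hence $\mu_i>\lambda$ for all $i$. If there is no follower, then \eqref{eq:mean} gives $\lambda=\delta_*$. An agent with least $v_i$ retains no neighbor, so it has $\mu_i=\delta_*=\lambda$.
\end{proof}

\begin{rem}\label{rem:compare}
In \cite{Pan}, strictness is deduced from the claim that a nonnegative matrix with unequal row sums has spectral radius below its largest row sum. This holds for irreducible matrices, but fails for $\operatorname{diag}\{1,2\}$. The matrix to which it is applied there is diagonally similar to $\beta I-L_B(\bar\G)$, which is triangular after reordering and hence reducible. That step therefore needs a further argument. The proof above avoids it by obtaining strictness in every row.
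\end{rem}

\begin{rem}\label{rem:weights}
The common input weight is assumed in \cite[\S4.2]{Pan}, where it is described as no loss of generality. It is in fact needed for both directions of the equality criterion. On the directed cycle with $w_{12}=w_{23}=w_{31}=1$, substitution gives
\[
\begin{array}{c|c|c|c}
\bd^\top&\bv^\top&\lambda&(\mu_1,\mu_2,\mu_3)\\\hline
(1/2,\,3/2,\,0)&(1,1,2)&1/2&(1/2,\,3/2,\,1)\\
(2,\,2,\,1/4)&(1,2,4)&1&(2,\,2,\,5/4)
\end{array}
\]
The first network has a follower, yet \eqref{eq:main} is an equality. The second has only leaders, yet \eqref{eq:main} is strict. For arbitrary input weights, Lemma~\ref{lem:row} supplies the correct criterion: equality holds in \eqref{eq:main} if and only if some agent has the same entry of $\bv$ as all of its neighbors.
\end{rem}

\subsection{Distributed Implementation}

The agents can estimate the ratios $v_i/v_j$ from the ratios of their speeds, whose limit is called the relative tempo \cite{Shao19,Pan}.

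\begin{thm}[Relative tempo]\label{thm:tempo}
Let $\V_1,\V_2\subset\V$ be nonempty. If $\bz^\top\bx(0)\ne u$, then the solution of \eqref{eq:ct} satisfies
\[
\lim_{t\to\infty}\frac{\|\dot\bx_{\V_1}(t)\|}{\|\dot\bx_{\V_2}(t)\|}=\frac{\|\bv_{\V_1}\|}{\|\bv_{\V_2}\|}.
\]
\end{thm}
\begin{proof}
Write $\dot\bx(0)=c\bv+\by$ with $\bz^\top\by=0$. Here $c\ne0$, because $\bz^\top\dot\bx(0)=-\lambda(\bz^\top\bx(0)-u)\ne0$. The subspace $\bz^\perp$ is invariant under $L_B$, and by Lemma~\ref{lem:perron} all eigenvalues of $L_B-\lambda I$ on it have positive real part. Hence
\[
e^{\lambda t}\dot\bx(t)=c\bv+e^{-(L_B-\lambda I)t}\by\longrightarrow c\bv ,
\]
and the claim follows on taking the ratio of norms.
\end{proof}

\begin{rem}
The condition on $\bx(0)$ cannot be omitted. For $\bx(0)=u\one$ the ratio is undefined, and it can also have the wrong limit. Take two agents with $w_{12}=w_{21}=1$ and $\bd=(3/2,0)^\top$, so that $\bv=(1,2)^\top$. The other eigenvector is $(2,-1)^\top$. If $\bx(0)-u\one$ equals this vector, then $|\dot x_1|/|\dot x_2|=2$ at all times, whereas $v_1/v_2=1/2$.
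\end{rem}

\section{Discrete-time Leader-follower Networks}\label{sec:dt}

In this section $w_{ii}>0$ for all $i$, as in \cite{Pan}, and the input weights need not be equal. Put $m_i=\delta_i+d_i$, $M=\operatorname{diag}\{m_i\}$ and $P=P(\G)=M^{-1}W$. The dynamics are
\begin{equation}\label{eq:dt}
\bx(k+1)-u\one=P\,(\bx(k)-u\one).
\end{equation}
By the Perron--Frobenius theorem, $\lambda_n(P)=\rho(P)$ has positive right and left eigenvectors. We now call these $\bv$ and $\bz$, again with $\bz^\top\one=1$.

\begin{defn}[FSN network \cite{Pan}]
The FSN network $\bar\G$ of \eqref{eq:dt} and the weights $\mu_i$ are given by Definition~\ref{def:fsn} for this $\bv$, except that each self-loop may be either deleted or kept: $\bar w_{ii}\in\{0,w_{ii}\}$.
\end{defn}

We allow both choices because \cite[Definition~3]{Pan}, read literally, deletes the self-loops, while the proof of \cite[Theorem~5]{Pan} keeps them. A retained neighbor still means one with $v_j<v_i$.

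\begin{lem}\label{lem:dt}
Let $\theta=1-\lambda_n(P)$. Then $\mu_i\ge\theta m_i>0$ for every $i$, and the first inequality is strict if $i$ retains a neighbor.
\end{lem}
\begin{proof}
Since $I-P=M^{-1}L_B$, we have $\theta=\bz^\top(I-P)\one=\bz^\top M^{-1}\bd>0$ and $L_B\bv=\theta M\bv$. Now apply Lemma~\ref{lem:row}.
\end{proof}

\subsection{Reachability Analysis}

\begin{thm}[Reachability]\label{thm:reach-dt}
In the FSN network of \eqref{eq:dt}, every agent is reachable from a leader.
\end{thm}
\begin{proof}
Lemma~\ref{lem:dt} gives $\mu_i>0$ for all $i$, which is all that the proof of Theorem~\ref{thm:reach} used.
\end{proof}

\subsection{Convergence Rate Analysis}

\begin{thm}[Convergence rate]\label{thm:main-dt}
Under Assumption 1, the FSN network $\bar\G$ of \eqref{eq:dt} satisfies
\[
\lambda_n(P(\bar\G))<\lambda_n(P(\G)).
\]
\end{thm}
\begin{proof}
Row $i$ of $P(\bar\G)$ is normalized by $\bar m_i=\mu_i+\bar w_{ii}$, and $0<\bar m_i\le m_i$. With the agents listed by nondecreasing $v_i$, this matrix is lower triangular, so its eigenvalues are $\bar w_{ii}/\bar m_i=1-\mu_i/\bar m_i$. By Lemma~\ref{lem:dt},
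\[
\mu_i\ge\theta m_i\ge\theta\bar m_i .
\]
Every agent $i$ has a neighbor $j\ne i$ in $\G$. If $j$ is retained, the first inequality is strict; otherwise the second is. Thus every eigenvalue of $P(\bar\G)$ lies in $[0,1-\theta)$.
\end{proof}

\subsection{Distributed Implementation}

Write $\Delta\bx(k)=\bx(k+1)-\bx(k)$.

\begin{thm}[Relative tempo]
Let $\V_1,\V_2\subset\V$ be nonempty. If $\bz^\top\bx(0)\ne u$, then the solution of \eqref{eq:dt} satisfies
\[
\lim_{k\to\infty}\frac{\|\Delta\bx_{\V_1}(k)\|}{\|\Delta\bx_{\V_2}(k)\|}=\frac{\|\bv_{\V_1}\|}{\|\bv_{\V_2}\|}.
\]
\end{thm}
\begin{proof}
The matrix $P$ is nonnegative and irreducible with positive diagonal, hence primitive. Perron's limit theorem for primitive matrices \cite[\S8.5]{HJ} gives $\rho(P)^{-k}P^k\to\bv\bz^\top/(\bz^\top\bv)$. Moreover, $\Delta\bx(k)=P^k\Delta\bx(0)$ and $\bz^\top\Delta\bx(0)=-\theta(\bz^\top\bx(0)-u)\ne0$. So $\rho(P)^{-k}\Delta\bx(k)$ tends to a nonzero multiple of $\bv$.
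\end{proof}

\section{An Extension to Directed Spanning Trees}\label{sec:tree}

The spanning tree construction of \cite{Pan} also rests only on the positivity of the $\mu_i$.

\begin{thm}
Suppose that there is exactly one leader. In the FSN network of \eqref{eq:ct} or \eqref{eq:dt}, discard all self-loops, and let each agent that retains several neighbors keep just one of them, chosen arbitrarily. The result is a directed spanning tree rooted at the leader.
\end{thm}
\begin{proof}
Since $\mu_i>0$, each follower ends up with exactly one neighbor. An agent with least $v_i$ has none, so it is the leader. The entries of $\bv$ decrease along the chosen neighbors, so from each follower they form a unique path, which ends at the leader.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For strongly connected leader-follower networks, the performance guarantees of the FSN rule reduce to the termwise inequality \eqref{eq:row}. Combined with the triangular form observed in \cite{Shao23}, it proves the continuous-time and discrete-time convergence rate theorems of \cite{Pan} for arbitrary edge weights. It also shows that the common input weight matters only for the equality criterion in continuous time, and gives the criterion that replaces it when the input weights differ.

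\begin{thebibliography}{9}

\bibitem{CLS} T.~R. Cameron, A.~N. Langville and H.~C. Smith. On the graph Laplacian and the rankability of data. arXiv:1912.00275, 2019.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2012.

\bibitem{JLM} A.~Jadbabaie, J.~Lin and A.~S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. \emph{IEEE Transactions on Automatic Control}, 48:988--1001, 2003.

\bibitem{OM} R.~Olfati-Saber and R.~M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Transactions on Automatic Control}, 49:1520--1533, 2004.

\bibitem{Pan} L.~Pan, H.~Shao, M.~Mesbahi, D.~Li and Y.~Xi. Structural adaptivity of directed networks. arXiv:2208.13223, 2022.

\bibitem{PS} M.~Pirani and S.~Sundaram. On the smallest eigenvalue of grounded Laplacian matrices. \emph{IEEE Transactions on Automatic Control}, 61:509--514, 2016. arXiv:1406.2271.

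\bibitem{Shao19} H.~Shao, L.~Pan, M.~Mesbahi, Y.~Xi and D.~Li. Relative tempo of distributed averaging on networks. \emph{Automatica}, 105:159--166, 2019.

\bibitem{Shao23} H.~Shao, L.~Pan, M.~Mesbahi, Y.~Xi and D.~Li. Distributed neighbor selection in multiagent networks. \emph{IEEE Transactions on Automatic Control}, 68:6711--6726, 2023. Theorem numbers refer to arXiv:2107.12022.

\end{thebibliography}
\end{document}
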